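\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{mathrsfs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\sQ}{\mathscr Q}
\newcommand{\sA}{\mathscr A}
\newcommand{\sE}{\mathscr E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\val}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\DeclareMathOperator*{\Res}{Res}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bp}{\mathbf p}
\newcommand{\bu}{\mathbf u}
\newcommand{\bX}{\mathbf X}
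\newcommand{\bH}{\mathbf H}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\bphi}{\boldsymbol\phi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Convergence rates for sum-of-squares certificates along a trajectory:\\
clocks and transcendence degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moment-sum-of-squares hierarchy bounds from below the minimum of a polynomial along one trajectory of a differential equation, on a bounded time interval and inside a box. We study its error at large order $r$. Consider a linear equation with constant matrix, polynomial forcing and rational data, whose trajectory, time included, has transcendence degree $k\ge2$. We prove that the error is at most $\exp(-c\,r^k\log r)$. It is at least $\exp(-C\,r^k\log r)$ if the minimum is attained at a positive time and exceeds the minimum over the Zariski closure of the trajectory in the box. Both conditions hold when the objective is rational and the minimum is transcendental. For a general polynomial equation, the error is at most $\exp(-c\,r^{\nu+1})$ if the Liouville operator has $\nu\ge1$ polynomial eigenfunctions that are nonzero at the initial point and whose eigenvalues are algebraic and linearly independent over the rationals. Appending decoupled oscillators therefore makes the exponent arbitrarily large. The certificates are built from Hermite--Pad\'e forms, whose sum of squares is shown to yield a Lyapunov function.
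\end{abstract}

\section{Introduction}

A polynomial inequality along the solution of a differential equation can be proved without solving the equation. It suffices to exhibit a polynomial that is nondecreasing along the flow and stays below the given one, both properties being witnessed by sums of squares (SOS). Bounding all degrees by $2r$ gives a hierarchy of semidefinite programs, and their numerical solutions can be converted into exact proofs \cite{him26a,him26b}. The size of such a proof depends on the order $r$ that a given accuracy requires. Three lines of work bear on this order.

\emph{Hierarchies for differential equations.}
Semidefinite relaxations of optimal control problems were developed in \cite{lhpt08}, and relaxations for extreme values along trajectories in \cite{fg20,mhs21}. For a single D-finite trajectory, Henrion, Ibrahim and Magron prove that the hierarchy converges and that every strict inequality has an exact certificate \cite{him26b}. They also determine the loss caused by rounding, using partitions of unity and recession directions \cite[Section~6.4]{him26a}. These statements do not quantify the order.

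\emph{Convergence rates.}
General rates under differential constraints are obtained by approximating a dual solution by a polynomial and applying an effective Positivstellensatz. They are of order $1/\log\log r$ in \cite{khj17} and a negative power of $r$ in \cite{stl24}. For static problems over an Archimedean quadratic module, the worst-case error is of order $(\log r)^4/r^2$ \cite{bgh26}. Local optimality conditions give rates of exponential type for trigonometric polynomials \cite{br23}. For one trajectory, a natural benchmark is its approximation by a polynomial of degree $r$ in time. This has error $\exp(-cr)$, or $\exp(-cr\log r)$ for an entire function of finite order.

\emph{Polynomials on transcendental curves.}
A polynomial in $t$ and $e^t$ can be much smaller than this benchmark. Explicit examples go back to Hermite \cite{her93} and underlie Mahler's transcendence measures \cite{mah32,mah68}. Bounds in the opposite direction are also classical \cite{tij73}. Coman and Poletsky \cite{cp03} showed that the least supremum on $\{(t,e^t):|t|\le1\}$ of a polynomial of degree $r$, normalized on the unit bidisk, is $\exp(-\frac12r^2\log r+O(r^2))$. Such estimates concern values on the curve. A certificate must satisfy a differential inequality on the whole box, and must do so by an SOS identity.

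\paragraph{Contributions.}
We show that the hierarchy reaches the scale of these transcendence estimates. Let $v^\star$ be the minimum along the trajectory and $v_r$ the bound of order $r$. Suppose that the equation is linear, with constant matrix, polynomial forcing and rational data, and that the Zariski closure $Z$ of the trajectory in time and space has dimension $k\ge2$. Theorem~\ref{thm:sharp} states that, for large $r$,
\begin{equation}\label{eq:main}
\exp(-C\,r^k\log r)\ \le\ v^\star-v_r\ \le\ \exp(-c\,r^k\log r).
\end{equation}
The upper bound holds for every polynomial objective, with no assumption on its minimizers. The lower bound holds if $v^\star$ is attained at a positive time and is larger than the minimum over $Z$ in the box. Neither condition can be dropped. When both hold and the trajectory is Zariski dense, the number of correct digits is thus of order $N\log N$, where $N$ is the size of the largest Gram matrix.

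The upper bound is a case of Theorem~\ref{thm:upper}. That theorem applies to any polynomial equation with a \emph{clock} of rank $\nu\ge1$, for instance $\nu$ polynomial eigenfunctions of the Liouville operator, nonzero at the initial point, with $\QQ$-linearly independent algebraic eigenvalues. It bounds the error by $\exp(-c\,r^{\nu+1})$, and by $\exp(-c\,r^{\nu+1}\log r)$ if the equation is affine in the state. Nonlinear systems driven by a harmonic oscillator have a clock, and any system acquires one when decoupled oscillators are appended. We do not determine the exact rate for nonlinear or time-varying equations.

The Hermite--Pad\'e forms and their inversion formula are classical, and the lower bound rests on an estimate of the kind found in \cite{tij73,cp03}. The main new step is Lemma~\ref{lem:growth}. The forms have degree $O(r)$ and vanish to an order comparable to $r^{\nu+1}$ on the trajectory. Yet, up to a very small additive error, the sum of their squares grows along the flow at rate $O(r)$ only, and a polynomial weight of degree $O(r)$ compensates this growth.

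\paragraph{Outline.}
Section~\ref{sec:problem} states the relaxation and gives a test for membership in its quadratic module. Section~\ref{sec:clocks} defines clocks and proves the estimates on Hermite--Pad\'e forms. Section~\ref{sec:upper} builds the certificate, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:examples} contains examples.

\section{The trajectory problem}\label{sec:problem}

\subsection{Quadratic module and relaxation}

Let $\bx\in\R^n$ and $F\in\R[t,\bx]^n$, and let $\bxi$ solve
\begin{equation}\label{eq:ode}
\dot\bxi(t)=F(t,\bxi(t)),\qquad \bxi(0)=\bx_0 .
\end{equation}
Write $\gamma(t):=(t,\bxi(t))$ and $\bz_0:=\gamma(0)$. Throughout, we assume that $\bxi$ exists on $[0,1]$ and that
\[
\gamma([0,1])\subset K:=[0,1]\times[-1,1]^n .
\]
Other boxes reduce to this one by an affine change of $\bx$. The \emph{Zariski closure} $Z\subset\R^{n+1}$ is the common zero set of the real polynomials that vanish on $\gamma([0,1])$. Its dimension $k$ is the transcendence degree over $\R$ of the functions $t,\xi_1(t),\dots,\xi_n(t)$.

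The truncated quadratic module $\sQ_r$ consists of the polynomials
\[
\sigma_0+\sum_{i=1}^n(1-x_i^2)\,\sigma_i+t(1-t)\,\sigma_{n+1}
\]
in which the $\sigma_i\in\R[t,\bx]$ are SOS and each term has degree at most $2r$. Its elements are nonnegative on $K$. Multiplication by an SOS of degree $2d$ maps $\sQ_r$ into $\sQ_{r+d}$.

The Liouville operator is $\cL v:=\partial_tv+\nabla_\bx v\cdot F$. For $f\in\R[t,\bx]$ let $v^\star:=\min_{t\in[0,1]}f(\gamma(t))$ and
\begin{equation}\label{eq:primal}
v_r:=\sup_{v\in\R[t,\bx]_{2r}}\ v(\bz_0)\quad\text{s.t.}\quad f-v\in\sQ_r,\quad \cL v\in\sQ_r .
\end{equation}
When $F$ is affine in $\bx$, this is the problem of \cite[Section~6.4]{him26a}. If $v$ is feasible, then $v\circ\gamma$ is nondecreasing and lies below $f\circ\gamma$. Hence $v_r\le v_{r+1}\le v^\star$.

We write $|\cdot|$ for the Euclidean norm and $\norm{f}_1$ for the sum of the moduli of the coefficients of $f$. The partition of unity of the box \cite[Theorem~3.8]{him26a} will be used in the form
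\begin{equation}\label{eq:pou}
N_d-S_d\in\sQ_d,\qquad\text{where}\quad S_d:=\sum_{|\ba|\le d}\bx^{2\ba},\quad N_d:=\binom{n+d}{n},
\end{equation}
and $|\ba|$ is the degree of the monomial $\bx^\ba$. We also use a standard consequence of Chebyshev's extremal inequality: for $0<\theta\le1$ there is $C_\theta>1$ such that
\begin{equation}\label{eq:cheb}
\norm{p}_1\le C_\theta^{\,L}\max_{[0,\theta]}|p|\qquad\text{for all }L\ge1\text{ and }p\in\R[t]_L .
\end{equation}
The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $F$, $\bx_0$ and the clock introduced below. A constant $C$ in a degree bound is taken to be an integer.

\subsection{Virtual points}

\begin{definition}
A \emph{virtual point} consists of a time $\theta\in[0,1]$ and a linear functional $\ell:\R[\bx]\to\R$. The value of $h\in\R[t,\bx]$ at this virtual point is $\val{h}:=\ell(h(\theta,\cdot))$. The notation extends $\CC$-linearly to complex polynomials, and entrywise to vectors.
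\end{definition}

The functional $\ell$ need not be positive or normalized. Evaluation at a point of $K$ is a virtual point. If $h\mapsto\val{h}$ is a virtual point, then so is $h\mapsto\val{\bx^\ba h}$, with the same time.

\begin{lemma}[Membership test]\label{lem:test}
Let $d\ge1$ and let $a_i,b_i\in\R[t,\bx]_d$ be finitely many polynomials. If $\sum_i\val{a_i}\val{b_i}\ge0$ at every virtual point, then $\sum_ia_ib_i\in\sQ_{2d}$.
\end{lemma}

\begin{proof}
Let $\bphi$ be the vector of monomials in $\bx$ of degree at most $d$. Write $a_i=A_i(t)^T\bphi$ and $b_i=B_i(t)^T\bphi$, and let $W(t)$ be the symmetric part of $\sum_iA_i(t)B_i(t)^T$. Then $\sum_ia_ib_i=\bphi^TW\bphi$. The vector $\ell(\bphi)$ is arbitrary, so the hypothesis says that $W(\theta)\succeq0$ for all $\theta\in[0,1]$.

We apply the matrix Markov--Luk\'acs theorem \cite{ds02}: a real symmetric matrix polynomial of degree at most $2d$ that is positive semidefinite on $[0,1]$ equals $W_0^TW_0+t(1-t)W_1^TW_1$, where $W_0$ and $W_1$ are real, possibly rectangular, matrix polynomials of degrees at most $d$ and $d-1$. Thus $\sum_ia_ib_i=|W_0\bphi|^2+t(1-t)|W_1\bphi|^2\in\sQ_{2d}$.
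\end{proof}

The hypothesis is checked separately at each time $\theta$. We may therefore use the exact value $\bxi(\theta)$ when checking it, at no cost in degree.

\section{Clocks}\label{sec:clocks}

\subsection{Definition and existence}

\begin{definition}
A \emph{clock of rank $\nu$} consists of polynomials $y_1,\dots,y_\nu\in\CC[t,\bx]$, a nonconstant $q\in\R[t]$ and algebraic numbers $\omega_1,\dots,\omega_\nu\in\CC$, linearly independent over $\QQ$, such that
\begin{equation}\label{eq:clock}
\cL y_i=\omega_i\,q'(t)\,y_i,\qquad y_i(\bz_0)\ne0,\qquad i=1,\dots,\nu .
\end{equation}
\end{definition}

For $q=t$ the $y_i$ are eigenfunctions of $\cL$. We always normalize so that $y_i(\bz_0)=1$, $q(0)=0$ and $|q|\le1$ on $[0,1]$. The last condition is met by dividing $q$ by an integer and multiplying the $\omega_i$ by it. We work under one of two hypotheses:

\textbf{(C)} equation \eqref{eq:ode} has a clock of rank $\nu\ge1$;

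\textbf{(L)} $F(t,\bx)=A\bx+F_0(t)$ with $A\in\QQ^{n\times n}$, $F_0\in\QQ[t]^n$ and $\bx_0\in\QQ^n$, and $k\ge2$.

\begin{proposition}[Linear equations]\label{prop:linear}
Assume \textbf{(L)}. There are algebraic numbers $\mu_1,\dots,\mu_p$ and polynomials $y_1,\dots,y_p\in\CC[t,\bx]$ such that:
\begin{enumerate}[label=(\roman*),topsep=0pt,itemsep=0pt]
\item $\cL y_i=\mu_iy_i$ and $y_i(\gamma(t))=e^{\mu_it}$;
\item each $\xi_j(t)$ is a combination of $1,e^{\mu_1t},\dots,e^{\mu_pt}$ with coefficients in $\CC[t]$;
\item the $\mu_i$ span a $\QQ$-vector space of dimension $k-1$.
\end{enumerate}
In particular, \textbf{(C)} holds with $\nu=k-1$ and $q=t$.
\end{proposition}

\begin{proof}
The equation $\dot\bpi=A\bpi+F_0$ has a polynomial solution. To see this, split $A$ into an invertible block and a nilpotent block, and use $-\sum_jA^{-j-1}F_0^{(j)}$ on the first and $\int_0^te^{(t-\theta)A}F_0(\theta)\,d\theta$ on the second.

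Let $A=A_{\rm s}+A_{\rm n}$ be the decomposition into commuting semisimple and nilpotent parts. The polynomial vector $\bu:=e^{-tA_{\rm n}}(\bx-\bpi(t))$ satisfies $\cL\bu=A_{\rm s}\bu$. Its component $\bu_\mu$ in the $\mu$-eigenspace of $A_{\rm s}$ therefore satisfies $\cL\bu_\mu=\mu\bu_\mu$. Let $\mu_1,\dots,\mu_p$ be the eigenvalues with $\bu_\mu(\bz_0)\ne0$, and let $y_i$ be a multiple of a coordinate of $\bu_{\mu_i}$ with $y_i(\bz_0)=1$. This gives (i). Assertion (ii) follows from
\[
\bxi(t)=\bpi(t)+\sum_ie^{\mu_it}e^{tA_{\rm n}}\bu_{\mu_i}(\bz_0).
\]
By (i) and (ii), $\CC[t,\bxi(t)]=\CC[t,e^{\mu_1t},\dots,e^{\mu_pt}]$. Exponentials with distinct exponents are linearly independent over $\CC[t]$. Hence $t$ and the exponentials of a maximal $\QQ$-independent subfamily of the $\mu_i$ form a transcendence basis, which proves (iii).
\end{proof}

\subsection{Hermite--Pad\'e forms}

In the rest of this section we assume \textbf{(C)}. Let $s$ be a sufficiently large integer, and put
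\[
\sA:=\{0,\dots,s-1\}^\nu,\quad m:=s^\nu,\quad M:=sm=s^{\nu+1},\quad \Omega:=1+\sum_i|\omega_i|,\quad \Lambda:=\Omega s .
\]
In particular we assume $m\ge8\Omega$. Powers of $M$ and the factor $e^\Lambda$ will be absorbed in $C^M$.

For $\alpha\in\sA$ let $\lambda_\alpha:=\sum_i\alpha_i\omega_i$ and $Y_\alpha:=\prod_iy_i^{\alpha_i}$. The $m$ \emph{nodes} $\lambda_\alpha$ are distinct and satisfy $|\lambda_\alpha|\le\Lambda-1$. Moreover $\lambda_0=0$, $Y_0=1$ and $\cL Y_\alpha=\lambda_\alpha q'Y_\alpha$. Define the polynomial of degree $M$
\[
\Psi(\sigma):=\prod_{\alpha\in\sA}\Big(\frac{\sigma-\lambda_\alpha}{s}\Big)^{s}.
\]

\begin{lemma}[Residues]\label{lem:res}
For all $p\in\CC[\sigma]$, $\tau\in\R$ and $\alpha\in\sA$,
\[
\Big|\Res_{\sigma=\lambda_\alpha}\frac{p(\sigma)e^{\sigma\tau}}{\Psi(\sigma)}\Big|\le C^Me^{\Lambda|\tau|}\max_{|\sigma|\le\Lambda}|p(\sigma)| .
\]
\end{lemma}

\begin{proof}
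The difference of two nodes is a nonzero element of a fixed number field, with bounded denominator and conjugates of size $O(s)$. Taking its norm gives Liouville's inequality: the nodes are at least $2\delta$ apart, where $\delta=s^{-C}\le1$.

Let $|\sigma-\lambda_\alpha|=\delta$, so that every node is at distance at least $\delta$ from $\sigma$. The nodes form $m/s$ arithmetic progressions of length $s$ and step $\omega_1$. Among any $j+1$ points of a progression, two are at least $j|\omega_1|$ apart. So the $(j+1)$-th closest point to $\sigma$ is at distance at least $j|\omega_1|/2$, and the product of the distances from $\sigma$ to one progression is at least
\[
\delta\,(s-1)!\,(|\omega_1|/2)^{s-1}\ge(s/C)^s .
\]
Hence $|\Psi(\sigma)|\ge C^{-M}$. Integration over this circle proves the claim.
\end{proof}

Let $\varphi$ be a rational function whose finite poles are nodes and have order at most $s+1$. For $\tau\in\R$ and $\bc=(c_\alpha)\in\CC^{\sA}$, define
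\[
I_\varphi(\tau,\bc):=\sum_\alpha c_\alpha\Res_{\sigma=\lambda_\alpha}\varphi(\sigma)e^{\sigma\tau},
\qquad
\cT\varphi:=\sum_\alpha Y_\alpha\Res_{\sigma=\lambda_\alpha}\varphi(\sigma)e^{(\sigma-\lambda_\alpha)q(t)} .
\]
Each residue in the second sum is a polynomial of degree at most $s$ in $q(t)$. Thus $\cT\varphi\in\CC[t,\bx]$ has degree at most $Cs$. To a virtual point with time $\theta$ we associate
\begin{equation}\label{eq:coord}
\tau:=q(\theta)\in[-1,1],\qquad c_\alpha:=e^{-\lambda_\alpha\tau}\val{Y_\alpha} .
\end{equation}
From the definitions and $\cL Y_\alpha=\lambda_\alpha q'Y_\alpha$ we get
\begin{equation}\label{eq:dict}
\val{1}=c_0,\qquad \val{\cT\varphi}=I_\varphi(\tau,\bc),\qquad \val{\cL\cT\varphi}=q'(\theta)\,\partial_\tau I_\varphi(\tau,\bc).
\end{equation}

For $\beta\in\sA$ let $\varphi_\beta(\sigma):=1/((\sigma-\lambda_\beta)\Psi(\sigma))$. The polynomials $\cT\varphi_\beta$ are Hermite's forms \cite{her93,mah32}. The residues of $\varphi_\beta$ sum to zero, so
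\begin{equation}\label{eq:zero}
(\cT\varphi_\beta)(\bz_0)=0 .
\end{equation}
Now fix an arbitrary $\bc\in\CC^\sA$ and set
\[
h_\beta(\tau):=I_{\varphi_\beta}(\tau,\bc),\qquad g(\tau):=I_{1/\Psi}(\tau,\bc),\qquad E(\tau):=\sum_\beta|h_\beta(\tau)|^2 .
\]
The constants below do not depend on $\bc$. We have
\begin{equation}\label{eq:system}
h_\beta'=\lambda_\beta h_\beta+g,\qquad \tau g=s\sum_\beta h_\beta .
\end{equation}
The first identity comes from $\sigma\varphi_\beta=\lambda_\beta\varphi_\beta+1/\Psi$. The second holds because $\partial_\sigma(e^{\sigma\tau}/\Psi)$ has no residue and $\Psi'/\Psi=s\sum_\beta(\sigma-\lambda_\beta)^{-1}$.

The next lemma follows from Mahler's duality between the two types of Hermite--Pad\'e approximation \cite{mah32,mah68}. We include the proof.

\begin{lemma}[Inversion]\label{lem:inv}
For $|\tau|\le1$ and $\alpha\in\sA$, we have $|c_\alpha-c_0|\le C^ME(\tau)^{1/2}$.
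\end{lemma}

\begin{proof}
Let $p_\beta(\sigma):=\Psi(\sigma)/(\sigma-\lambda_\beta)$. Fix $\alpha$, and for $\tau>0$ integrate along a horizontal half-line:
\[
J_\beta(\tau):=\int_{\lambda_\alpha}^{\lambda_\alpha+\infty}p_\beta(\sigma)e^{-\sigma\tau}d\sigma,\qquad
J(\tau):=\int_{\lambda_\alpha}^{\lambda_\alpha+\infty}\Psi(\sigma)e^{-\sigma\tau}d\sigma .
\]
Then $J_\beta'=-\lambda_\beta J_\beta-J$, and integration by parts gives $\tau J=s\sum_\beta J_\beta$. With \eqref{eq:system} we obtain
\[
\Big(\sum_\beta h_\beta J_\beta\Big)'=g\sum_\beta J_\beta-J\sum_\beta h_\beta=0 .
\]
We claim that the constant $\sum_\beta h_\beta J_\beta$ equals $c_\alpha/s$. By linearity we may assume that $\bc$ is the unit vector of some index $\alpha'$. The sum is then $e^{(\lambda_{\alpha'}-\lambda_\alpha)\tau}$ times a Laurent polynomial in $\tau$. If $\alpha'\ne\alpha$, it can be constant only if it vanishes. If $\alpha'=\alpha$, write $\Psi(\sigma)\sim\psi\,(\sigma-\lambda_\alpha)^s$ near $\lambda_\alpha$. As $\tau\to+\infty$,
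\[
e^{-\lambda_\alpha\tau}h_\alpha\sim\frac{\tau^s}{\psi\,s!},\qquad
e^{\lambda_\alpha\tau}J_\alpha\sim\frac{\psi\,(s-1)!}{\tau^s},\qquad
h_\beta J_\beta=O(\tau^{-2})\quad(\beta\ne\alpha).
\]
The constant is therefore $1/s$, and the claim follows.

Subtracting the identities for the indices $0$ and $\alpha$ gives
\[
c_0-c_\alpha=s\sum_\beta h_\beta(\tau)\int_0^{\lambda_\alpha}p_\beta(\sigma)e^{-\sigma\tau}d\sigma .
\]
This holds for $\tau>0$, hence for all $\tau$ by analyticity. On the segment of integration, $|p_\beta|\le(2\Omega)^M$ and $|e^{-\sigma\tau}|\le e^\Lambda$ when $|\tau|\le1$. The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\subsection{A differential inequality}

Eliminating $g$ from \eqref{eq:system} gives a linear system whose matrix is $\operatorname{diag}(\lambda_\beta)$ plus $M/\tau$ times an orthogonal projector of rank one. The direct estimate for the growth rate of $E$ is thus of order $M/\tau$, which is too large for a weight of degree $O(s)$. We remove this term by an invariant-cone argument. If the fast direction mattered at a time $\tau\le1$, it would keep growing rapidly until a time of order $m$, and Lemma~\ref{lem:res} limits its size there.

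\begin{lemma}[Growth]\label{lem:growth}
For $|\tau|\le1$,
\[
|E'(\tau)|\le5\Lambda\,E(\tau)+C^Mm^{-M}|c_0|^2 .
\]
\end{lemma}

\begin{proof}
First let $\tau>0$. Put $P:=\tau|g|^2/s$ and $\zeta:=\sum_\beta\lambda_\beta h_\beta$. By \eqref{eq:system}, $E'=2\sum_\beta\re(\lambda_\beta)|h_\beta|^2+2P$, so
\begin{equation}\label{eq:E}
|E'|\le2\Lambda E+2P .
\end{equation}
Differentiating the second identity in \eqref{eq:system} gives $\tau g'=(M-1)g+s\zeta$. Hence
\[
P'=\frac{2M-1}{\tau}\,P+2\re(\bar g\zeta).
\]
Since $|\zeta|\le\Lambda\sqrt{mE}$, we have
\[
2|g\zeta|\le\frac m2|g|^2+2\Lambda^2E=\frac{M}{2\tau}\,P+2\Lambda^2E .
\]
Together with \eqref{eq:E}, this yields
\[
(P-\Lambda E)'\ge\Big(\frac{3M/2-1}{\tau}-2\Lambda\Big)P-4\Lambda^2E .
\]
Let $T:=M/(8\Lambda)=m/(8\Omega)\ge1$. For $0<\tau\le T$ we have $2\Lambda\le M/(4\tau)$. As $M\ge4$, it follows that
\[
(P-\Lambda E)'\ge\frac M\tau\,(P-\Lambda E).
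\]
So $\tau^{-M}(P-\Lambda E)$ is nondecreasing on $(0,T]$. For $0<\tau\le1$ we deduce
\[
P(\tau)-\Lambda E(\tau)\le T^{-M}P(T)\le C^Mm^{-M}\max_\alpha|c_\alpha|^2 .
\]
The last step uses Lemma~\ref{lem:res} with $p=1$ and $\Lambda T=M/8$. Inserting this in \eqref{eq:E} gives
\begin{equation}\label{eq:E2}
|E'|\le4\Lambda E+C^Mm^{-M}\max_\alpha|c_\alpha|^2 .
\end{equation}

The functions $h_\beta(-\tau)$ and $-g(-\tau)$ satisfy \eqref{eq:system} with $-\lambda_\beta$ in place of $\lambda_\beta$, and Lemma~\ref{lem:res} also bounds $g(-T)$. Therefore \eqref{eq:E2} holds on $[-1,0)$ as well, and at $0$ by continuity. Finally, Lemma~\ref{lem:inv} gives $\max_\alpha|c_\alpha|^2\le2|c_0|^2+C^ME$. The extra coefficient of $E$ is of the form $(C/m)^M$, which is at most $\Lambda$ for large $s$.
\end{proof}

\subsection{Compression of the degree in time}

We now imitate polynomials in $t$ of degree up to $M/4$ by polynomials in $(t,\bx)$ of degree $O(s)$. Write $\Psi=\sum_{l=0}^M\psi_l\sigma^l$, and for $0\le j\le M/4$ let
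\[
\chi_j(\sigma):=\frac{j!}{\Psi(\sigma)}\sum_{l>j}\psi_l\,\sigma^{l-j-1}.
\]

\begin{lemma}[Powers]\label{lem:powers}
For $0\le j\le M/4$, the function $\Delta_j(\tau):=I_{\chi_j}(\tau,\bc)-c_0\tau^j$ satisfies
\[
|\Delta_j(\tau)|+|\Delta_j'(\tau)|\le C^M\big(m^{-3M/4}|c_0|+m^{M/4}E(\tau)^{1/2}\big),\qquad|\tau|\le1 .
\]
\end{lemma}

\begin{proof}
We have $|\psi_l|\le\binom Ml\Omega^M\Lambda^{-l}$ and $j!\,\Lambda^{-j}\le(M/\Lambda)^j\le m^{M/4}$. Split $\bc=(\bc-c_0\one)+c_0\one$, where $\one$ is the vector of ones.

On the disk $|\sigma|\le\Lambda$, the polynomial $\Psi\chi_j$ is bounded by $(2\Omega)^Mm^{M/4}$. By Lemmas~\ref{lem:res} and~\ref{lem:inv}, the function $I_{\chi_j}(\tau,\bc-c_0\one)$ and its derivative are at most $C^Mm^{M/4}E(\tau)^{1/2}$ in modulus.

For the second part, the residue theorem gives
\[
I_{\chi_j}(\tau,\one)-\tau^j=-\frac{1}{2\pi\mathrm i}\oint_{|\sigma|=M}\frac{j!\,e^{\sigma\tau}}{\Psi(\sigma)}\sum_{l\le j}\psi_l\,\sigma^{l-j-1}\,d\sigma .
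\]
Since $M\ge2\Lambda$, on this circle $|\Psi|\ge(m/2)^M$ and the sum is at most $(2\Omega)^M\Lambda^{-j}$ in modulus. Also $|e^{\sigma\tau}|\le e^M$. So the integral and its derivative in $\tau$ are bounded by $C^Mm^{-3M/4}$.
\end{proof}

\begin{proposition}[Compression]\label{prop:comp}
Assume \textbf{(C)}. For every large $s$ there are a number $\eta>0$ and real polynomial vectors $\bX$ and $\bH$ of degree at most $Cs$, with $\bH(\bz_0)=0$, such that at every virtual point
\begin{align}
|\val{\bX}-\bxi(\theta)\val1|+|\val{\cL\bX}-\dot\bxi(\theta)\val1|&\le\eta\,|\val1|+|\val{\bH}|,\label{eq:X}\\
\val{\bH}\cdot\val{\cL\bH}&\le Cs\,|\val{\bH}|^2+\eta^2\val1^2 .\label{eq:H}
\end{align}
Moreover $\eta\le\exp(-cs^{\nu+1})$. If $F$ is affine in $\bx$, then $\eta\le\exp(-cs^{\nu+1}\log s)$.
\end{proposition}

\begin{proof}
Let $D:=\lfloor M/4\rfloor$. The solution $\bxi$ is analytic near $[0,1]$. By Bernstein's approximation theorem there is $\bp\in\R[t]_D^n$ with
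\[
|\bxi-\bp|+|\dot\bxi-\dot\bp|\le\varepsilon\quad\text{on }[0,1],\qquad\varepsilon=Ce^{-cD}.
\]
If $F$ is affine in $\bx$, Gr\"onwall's inequality along complex rays shows that $\bxi$ is entire of finite order. Its Taylor polynomial then allows $\varepsilon=Ce^{-cD\log D}$. In both cases $\norm{\bp}_1\le C^M$ by \eqref{eq:cheb}.

The products $t^iq^j$ with $0\le i<\deg q$ and $j\ge0$ form a basis of $\R[t]$. Multiplication by $t$ is bounded for the $\ell^1$ norm in this basis. Hence $\bp=\sum_{j\le D}\bb_j(t)\,q(t)^j$ with $\deg\bb_j<\deg q$ and $\sum_j\norm{\bb_j}_1\le C^M$. Define
\[
\bX:=\re\sum_{j\le D}\bb_j(t)\,\cT\chi_j .
\]
Take a virtual point, with $\tau$ and $\bc$ as in \eqref{eq:coord}. By \eqref{eq:dict},
\begin{align*}
\val{\bX}-\bp(\theta)\val1&=\re\sum_j\bb_j(\theta)\Delta_j(\tau),\\
\val{\cL\bX}-\dot\bp(\theta)\val1&=\re\sum_j\big(\dot\bb_j(\theta)\Delta_j(\tau)+\bb_j(\theta)q'(\theta)\Delta_j'(\tau)\big).
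\end{align*}
By Lemma~\ref{lem:powers}, there is a constant $C_1$ such that the left side of \eqref{eq:X} is at most
\[
\big(\varepsilon+C_1^Mm^{-3M/4}\big)|\val1|+\kappa\,E(\tau)^{1/2},\qquad\kappa:=C_1^Mm^{M/4}.
\]

Let $\bH$ list the real and imaginary parts of the polynomials $\kappa\,\cT\varphi_\beta$, $\beta\in\sA$. Then $\bH(\bz_0)=0$ by \eqref{eq:zero}, and $|\val{\bH}|^2=\kappa^2E(\tau)$. By \eqref{eq:dict} and Lemma~\ref{lem:growth},
\[
\val{\bH}\cdot\val{\cL\bH}=\tfrac12\kappa^2q'(\theta)E'(\tau)\le Cs\,|\val{\bH}|^2+C^Mm^{-M/2}\val1^2 .
\]
So \eqref{eq:X} and \eqref{eq:H} hold with $\eta:=\varepsilon+C_2^Mm^{-M/4}$ for a large enough constant $C_2$. The bounds on $\eta$ follow from $m=s^\nu$ and $M=s^{\nu+1}$.
\end{proof}

\section{Penalty polynomial and upper bound}\label{sec:upper}

One polynomial, independent of the objective, provides all the certificates.

\begin{proposition}[Penalty]\label{prop:penalty}
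Assume \textbf{(C)}. For every large $s$, with $\eta$ as in Proposition~\ref{prop:comp}, there is $V\in\R[t,\bx]$ of degree at most $Cs$ such that:
\begin{enumerate}[label=(\roman*),topsep=0pt,itemsep=0pt]
\item $-\cL V\in\sQ_{Cs}$;
\item $V(\bz_0)\le C^s\eta$;
\item $f-v^\star+2dN_d\norm f_1V\in\sQ_{Cs+2d}$ for all $d\ge1$ and $f\in\R[t,\bx]_d$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider the polynomial vector $\be:=(\bx-\bX,\ \bH,\ \eta)$, whose last entry is constant, and the SOS polynomial $U:=|\be|^2$. At a virtual point put
\[
\rho_d:=\Big(\sum_{|\ba|\le d}|\val{\bx^\ba\be}|^2\Big)^{1/2}.
\]
In Lemma~\ref{lem:test}, the quantity $\rho_d^2$ corresponds to the polynomial $S_dU$.

By \eqref{eq:X}, $|\val{\bx-\bxi(\theta)}|\le|\val{\bx-\bX}|+\eta|\val1|+|\val{\bH}|\le2|\val{\be}|$. Applying this to the virtual point $h\mapsto\val{\bx^\ba h}$ gives
\[
|\val{\bx^\ba(x_i-\xi_i(\theta))}|\le2\rho_d,\qquad|\ba|\le d .
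\]
Consider a monomial in $\bx$ of degree at most $d$, and replace its factors $x_i$ by $\xi_i(\theta)$ one at a time. This expresses the monomial minus its value at $\bxi(\theta)$ as a sum of at most $d$ terms $\bx^\ba(x_i-\xi_i(\theta))$, with coefficients in $[-1,1]$. Therefore
\begin{equation}\label{eq:lip}
|\val f-f(\gamma(\theta))\val1|\le2d\norm f_1\,\rho_d\qquad\text{for all }f\in\R[t,\bx]_d .
\end{equation}

(i) Let $d_0:=\max(1,\deg F)$. Since $\dot\bxi(\theta)=F(\gamma(\theta))$,
\[
\val{\cL(\bx-\bX)}=\big(\val F-F(\gamma(\theta))\val1\big)+\big(\dot\bxi(\theta)\val1-\val{\cL\bX}\big).
\]
By \eqref{eq:lip} and \eqref{eq:X}, this vector has norm at most $C\rho_{d_0}$. With \eqref{eq:H} we obtain $2\val{\be}\cdot\val{\cL\be}\le Cs\,\rho_{d_0}^2$ at every virtual point. Lemma~\ref{lem:test} then gives $Cs\,S_{d_0}U-\cL U\in\sQ_{Cs}$. Adding a multiple of $(N_{d_0}-S_{d_0})U$ and using \eqref{eq:pou}, we find an integer $\Gamma$ with
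\[
1\le\Gamma\le Cs,\qquad\Gamma U-\cL U\in\sQ_{Cs} .
\]
Let $w:=(2-t)^{2\Gamma}$, which is a square, and $V:=wU/\eta$. Then
\[
-\eta\,\cL V=w\,(\Gamma U-\cL U)+\Gamma\,(2-t)^{2\Gamma-2}\big(t^2+2t(1-t)\big)U\in\sQ_{Cs} .
\]

(ii) Evaluating \eqref{eq:X} at $\bz_0$ gives $|\bX(\bz_0)-\bx_0|\le\eta$. Hence $U(\bz_0)\le2\eta^2$ and $V(\bz_0)\le2\cdot4^\Gamma\eta$.

(iii) Let $L:=2d\norm f_1$. We have $f(\gamma(\theta))\ge v^\star$ and $\eta|\val1|\le\rho_d$. So \eqref{eq:lip} gives
\[
\val1\val{f-v^\star}\ge-L\rho_d|\val1|\ge-\frac L\eta\,\rho_d^2 .
\]
By Lemma~\ref{lem:test}, $f-v^\star+(L/\eta)S_dU\in\sQ_{Cs+2d}$. The same lemma gives $w-1\in\sQ_{4\Gamma}$, because $w\ge1$ on $[0,1]$. In view of \eqref{eq:pou}, each term on the right of
\[
f-v^\star+LN_dV=\Big(f-v^\star+\frac L\eta S_dU\Big)+\frac L\eta(N_d-S_d)U+\frac{LN_d}\eta(w-1)U
\]
belongs to $\sQ_{Cs+2d}$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
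Assume \textbf{(C)}. There are $c,C>0$, independent of $f$, such that for every $f\in\R[t,\bx]$ and every $r\ge C\max(1,\deg f)$,
\[
v^\star-v_r\le\norm f_1\exp(-c\,r^{\nu+1}).
\]
If $F$ is affine in $\bx$, with coefficients polynomial in $t$, then for the same $f$ and $r$,
\[
v^\star-v_r\le\norm f_1\exp(-c\,r^{\nu+1}\log r).
\]
\end{theorem}

\begin{proof}
Let $C_0$ be the constant of Proposition~\ref{prop:penalty}, $d:=\max(1,\deg f)$ and $s:=\lfloor r/(2C_0)\rfloor$. If $r\ge Cd$ with $C$ large, then the proposition applies to $s$, and we have $d\le s$ and $C_0s+2d\le r$. By (i) and (iii), the polynomial
\[
v:=v^\star-2dN_d\norm f_1V
\]
is feasible for \eqref{eq:primal}. By (ii), $v^\star-v_r\le v^\star-v(\bz_0)\le C^s\eta\,\norm f_1$. Since $\nu+1\ge2$, the factor $C^s$ is absorbed in the bounds on $\eta$.
\end{proof}

\begin{remark}[Without a clock]\label{rem:noclock}
For any polynomial equation, \eqref{eq:X} holds with $\bH=0$ and $\bX$ a polynomial of degree $s$ in $t$ approximating $\bxi$. In that case $\Gamma$ does not depend on $s$. For fixed $f$, the same proof gives an error $\exp(-cr)$, or $\exp(-cr\log r)$ if $F$ is affine in $\bx$. A clock raises the usable degree in time from the order of $r$ to the order of $r^{\nu+1}$.
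\end{remark}

\section{Lower bound and exact rate}\label{sec:lower}

A nearly optimal $v$ is nearly constant on the trajectory up to the optimal time. The next lemma extends this property to the Zariski closure. Estimates of this kind are known \cite{tij73,cp03}, and we prove the version that we need.

\begin{lemma}[Propagation of smallness]\label{lem:small}
Assume \textbf{(L)} and let $0<\theta\le1$. There is a constant $C$, depending also on $\theta$, such that for all large $d$ and all $h\in\R[t,\bx]_d$,
\[
\max_{Z\cap K}|h|\le\exp(Cd^k\log d)\,\max_{[0,\theta]}|h\circ\gamma| .
\]
\end{lemma}

\begin{proof}
Take $\mu_i$ and $y_i$ from Proposition~\ref{prop:linear}. Let $\sE$ be the set of sums $\sum_ia_i\mu_i$ with integers $a_i\ge0$ and $\sum_ia_i\le d$. The $\mu_i$ generate a free abelian group of rank $k-1$, so $\sE$ has at most $Cd^{k-1}$ elements. They have modulus at most $Cd$, and they are at least $d^{-C}$ apart by Liouville's inequality. By Proposition~\ref{prop:linear}(ii), for some $J\le Cd$,
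\[
u(t):=h(\gamma(t))=\sum_{\lambda\in\sE}\sum_{j<J}u_{\lambda,j}\,\frac{t^j}{j!}\,e^{\lambda t}.
\]
Put $D:=J\,\#\sE\le Cd^k$, $B:=\max|u_{\lambda,j}|$ and $\varepsilon:=\max_{[0,\theta]}|u|$.

For each $\lambda\in\sE$, choose a monomial $Y_\lambda$ of degree at most $d$ in the $y_i$ such that $Y_\lambda(\gamma(t))=e^{\lambda t}$. The polynomial $h-\sum u_{\lambda,j}t^jY_\lambda/j!$ vanishes on the trajectory, so its real and imaginary parts vanish on $Z$. Hence $|h|\le C^dB$ on $Z\cap K$, and it remains to bound $B$.

Consider the Laplace transform of $u$ and its expansion at infinity,
\[
R(\sigma):=\sum_{\lambda,j}\frac{u_{\lambda,j}}{(\sigma-\lambda)^{j+1}}=\sum_{l\ge0}\frac{u^{(l)}(0)}{\sigma^{l+1}} .
\]
Let $Q(\sigma):=\prod_{\lambda\in\sE}(\sigma-\lambda)^J$, which has degree $D$. Then $QR$ is a polynomial. Its coefficients involve only the $u^{(l)}(0)$ with $l<D$, and they are at most $(Cd)^D\max_{l<D}|u^{(l)}(0)|$. We recover $u_{\lambda,j}$ by integrating $(\sigma-\lambda)^jR(\sigma)$ over a circle of radius $d^{-C}$ around $\lambda$, on which $|Q|\ge d^{-CD}$. This gives
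\begin{equation}\label{eq:B}
B\le d^{\,Cd^k}\max_{l<D}|u^{(l)}(0)| .
\end{equation}

For $L\ge D$, let $u_L$ be the Taylor polynomial of $u$ at $0$ of degree less than $L$. On the complex circle $|t|=d$ we have $|u|\le Be^{Cd^2}$. Therefore $|u-u_L|\le2Be^{Cd^2}d^{-L}$ on $[0,1]$. By \eqref{eq:cheb}, for $l<D$,
\[
|u^{(l)}(0)|\le D!\;C_\theta^{\,L}\big(\varepsilon+2Be^{Cd^2}d^{-L}\big).
\]
We combine this with \eqref{eq:B} and use $k\ge2$. There is an integer $C_1$, independent of $d$ and $L$, such that $D\le C_1d^k$ and
\[
B\le d^{\,C_1d^k}\,C_\theta^{\,L}\,\big(\varepsilon+Bd^{-L}\big).
\]
Choose $L:=2C_1d^k$. The coefficient of $B$ on the right is then $(C_\theta^2/d)^{C_1d^k}$, which is at most $1/2$ for large $d$. Thus $B\le\exp(Cd^k\log d)\,\varepsilon$.
\end{proof}

Let $v^\circ:=\min_{Z\cap K}f$, so that $v^\circ\le v^\star$. This is the best bound implied by the box and by the polynomial equations of the trajectory.

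\begin{theorem}[Exact rate]\label{thm:sharp}
Assume \textbf{(L)} and let $f\in\R[t,\bx]$. There are $c,C>0$, which may depend on $f$, such that for all large $r$:
\begin{enumerate}[label=(\roman*),topsep=0pt,itemsep=0pt]
\item $v^\star-v_r\le\exp(-c\,r^k\log r)$;
\item $v^\star-v_r\ge\exp(-C\,r^k\log r)$, provided that $v^\circ<v^\star$ and that $v^\star=f(\gamma(t^\star))$ for some $t^\star\in(0,1]$.
\end{enumerate}
Both conditions in (ii) hold if $f\in\QQ[t,\bx]$ and $v^\star$ is transcendental.
\end{theorem}

\begin{proof}
(i) Combine Proposition~\ref{prop:linear} and Theorem~\ref{thm:upper}.

(ii) Let $v$ be feasible for \eqref{eq:primal} and put $\varepsilon:=v^\star-v(\bz_0)$. For $0\le t\le t^\star$,
\[
v(\bz_0)\le v(\gamma(t))\le v(\gamma(t^\star))\le f(\gamma(t^\star))=v(\bz_0)+\varepsilon .
\]
Apply Lemma~\ref{lem:small} to $v-v(\bz_0)$ with $\theta=t^\star$ and $d=2r$. It gives $|v-v(\bz_0)|\le B_r\varepsilon$ on $Z\cap K$, where $B_r:=\exp(Cr^k\log r)$. At a minimizer $\bz$ of $f$ on $Z\cap K$,
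\[
v^\circ=f(\bz)\ge v(\bz)\ge v^\star-(1+B_r)\,\varepsilon .
\]
Hence $\varepsilon\ge(v^\star-v^\circ)/(1+B_r)$ for every feasible $v$, which proves (ii).

For the last assertion, note that the Taylor coefficients of $\bxi$ at $0$ are rational. In each degree, the polynomials vanishing on the trajectory therefore form the kernel of a rational linear system. So $Z$ is defined over $\QQ$, and $v^\circ$ is algebraic by the Tarski--Seidenberg theorem. The number $f(\bz_0)$ is rational. A transcendental $v^\star$ differs from both.
\end{proof}

The proof of (ii) uses only $\deg v\le2r$ and the inequalities $v\le f$ and $\cL v\ge0$ on $K$. Replacing the quadratic module by a stronger positivity certificate therefore cannot improve the rate.

\begin{remark}[The two conditions]
Neither condition in (ii) can be removed. Take $\dot\xi=\xi$ and $x_0=1/3$, so that $Z=\R^2$. For $f=(2t-1)^2$, the minimum is attained at $t^\star=1/2$ but $v^\circ=v^\star$, and $v=0$ shows that $v_1=v^\star$. For $f=x^2$, we have $v^\circ<v^\star$ but the minimum is attained only at $t=0$, and $v=x^2$ shows that $v_1=v^\star$.
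\end{remark}

\begin{corollary}[Order of exact certificates]\label{cor:order}
Assume \textbf{(L)}, $f\in\QQ[t,\bx]$ and the two conditions of Theorem~\ref{thm:sharp}(ii). Let $r(\varepsilon)$ be the least order at which \eqref{eq:primal} has a rational feasible $v$, with rational Gram matrices, such that $v(\bz_0)\ge v^\star-\varepsilon$. Then, as $\varepsilon\to0^+$,
\[
r(\varepsilon)=\Theta\bigg(\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^{1/k}\bigg).
\]
\end{corollary}

\begin{proof}
Such a certificate at order $r$ implies $v^\star-v_r\le\varepsilon$. Conversely, suppose that $v^\star-v_r<\varepsilon$, and take a feasible $v$ with $v(\bz_0)>v^\star-\varepsilon$. Approximate $v$ and the factors of its Gram matrices by rational data, and call $\hat v$ the approximation of $v$. By the repair step of \cite[Lemma~4.1 and Proposition~4.3]{him26a}, there are rational $\varepsilon_1,\varepsilon_2\ge0$, tending to zero with the approximation error, such that $f-\hat v+\varepsilon_1$ and $\cL\hat v+\varepsilon_2$ lie in $\sQ_r$ with rational Gram matrices. As in \cite[Section~6.4]{him26a}, the polynomial $\hat v-\varepsilon_1-\varepsilon_2(1-t)$ is then feasible with rational Gram matrices. Its value at $\bz_0$ exceeds $v^\star-\varepsilon$ when the approximation is close enough. The claim now follows from Theorem~\ref{thm:sharp} and the monotonicity of $v_r$.
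\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Constant coefficients}

\begin{example}
The equation of \cite[Example~6.6]{him26a} is $\dot\xi=\xi+\frac59$ with $x_0=0$, in the box $[0,1]^2$. The polynomial $y=1+\frac95x$ satisfies $\cL y=y$, and $k=2$. For $f=-x$, the minimum $v^\star=-\frac59(e-1)$ is transcendental. Hence $v^\star-v_r=\exp(-\Theta(r^2\log r))$. For the objective $2tx-x^2+\frac15$ considered there, the minimum is attained only at $t=0$, and we obtain the upper bound alone.
\end{example}

\begin{example}\label{ex:two}
For an integer $p\ge1$, consider the two oscillators
\[
\dot\xi_1=-\xi_2,\quad\dot\xi_2=\xi_1,\qquad\dot\xi_3=-p\,\xi_4,\quad\dot\xi_4=\xi_3,\qquad\bx_0=(1,0,1,0),
\]
with $f=x_1$. The minimum $v^\star=\cos1$ is transcendental, and the exponents are $\pm\mathrm i$ and $\pm\mathrm i\sqrt p$. By Theorem~\ref{thm:sharp},
\[
-\log(v^\star-v_r)=
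\begin{cases}
\Theta(r^2\log r)&\text{if $p$ is a square},\\
\Theta(r^3\log r)&\text{otherwise}.
\end{cases}
\]
The second oscillator is not coupled to the first and does not appear in the objective. Its frequency nevertheless determines the exponent.
\end{example}

\subsection{Time-varying and nonlinear equations}

\begin{example}
The system $\dot\xi_1=-2t\,\xi_1$, $\dot\xi_2=\xi_1$ with $\bx_0=(1,0)$ defines the Gaussian and its primitive. It has the clock $y=x_1$, $q=t^2$, $\omega=-1$. For every $f$ and large $r$, Theorem~\ref{thm:upper} gives $v^\star-v_r\le\exp(-cr^2\log r)$.
\end{example}

\begin{example}
Write the forced Duffing equation $\ddot u+u+u^3=\cos t$ as a polynomial system with states $\cos t$, $\sin t$, $u$ and $\dot u$. Then $y=x_1+\mathrm ix_2$ is a clock with $q=t$ and $\omega=\mathrm i$. In any box containing the trajectory, $v^\star-v_r\le\exp(-cr^2)$ for every $f$ and large $r$. The solution is not required to extend to an entire function.
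\end{example}

\subsection{Redundant clocks}

The effect seen in Example~\ref{ex:two} is available for every equation.

\begin{corollary}\label{cor:lift}
Let $F$ be any polynomial vector field whose trajectory stays in $K$ on $[0,1]$. Let $\nu\ge1$ and let $p_1,\dots,p_\nu$ be distinct primes. Append the $2\nu$ states
\[
\dot a_i=-p_i\,b_i,\qquad\dot b_i=a_i,\qquad a_i(0)=1,\quad b_i(0)=0,
\]
each in the interval $[-1,1]$. For every $f\in\R[t,\bx]$ and large $r$, the hierarchy of the enlarged system satisfies $v^\star-v_r\le\exp(-c\,r^{\nu+1})$. If $F$ is affine in $\bx$, it satisfies $v^\star-v_r\le\exp(-c\,r^{\nu+1}\log r)$.
\end{corollary}

\begin{proof}
The new states are $\cos(\sqrt{p_i}\,t)$ and $\sin(\sqrt{p_i}\,t)/\sqrt{p_i}$. They remain in $[-1,1]$ and do not change $v^\star$. The polynomials $a_i+\mathrm i\sqrt{p_i}\,b_i$ are eigenfunctions of $\cL$ and equal $1$ at the initial point. Their eigenvalues $\mathrm i\sqrt{p_i}$ are linearly independent over $\QQ$, so Theorem~\ref{thm:upper} applies.
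\end{proof}

\paragraph{Conclusions.}
Under \textbf{(L)} and the two conditions of Theorem~\ref{thm:sharp}(ii), the logarithm of the error is determined up to a constant factor by the transcendence degree of the trajectory. All our estimates are asymptotic, and the constants are not optimized. Redundant clocks also enlarge the Gram matrices, so Corollary~\ref{cor:lift} makes no claim about running time. For a general D-finite trajectory, the largest rank of a clock can be less than $k-1$. Whether the exponent in \eqref{eq:main} is still $k$ in that case, for instance for solutions of the Airy equation, is not settled here.

\end{document}
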